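# A golden ratio barrier for adaptive controls fixed after a finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled Markov process in $\mathbb R^d$ with nondegenerate Gaussian noise and an unknown parameter in $\mathbb R^d$, whose drift separates parameter values at a rate of at least $|x|^b$. If $b$ exceeds the golden ratio $\varphi$, then for almost every parameter any adaptive control that is fixed after a finite time drives the state to infinity. The exponent $\varphi$ cannot be lowered. For the model $x_{n+1}=h(x_n)\alpha+v_n+w_n$, with scalar $h$ of order $|x|^b$ and $1<b<\varphi$, an almost optimal control can be fixed with probability close to 1 if $h$ has a plateau at every scale (bounded or quadratic cost), or if $d$ is large enough (bounded cost). In the same model with $\varphi<b<4$, a total of $\log^*n+O(1)$ changes of the control by time $n$ is sufficient for the optimal quadratic cost, and for almost every parameter it is necessary for a finite one.

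## 1. Introduction

Let $(x_n,\ n\in\mathbb N)$ be a controlled process in $\mathbb R^d$ given by
$$x_{n+1}=f(x_n,\alpha,v_n)+g(x_n)w_n. \tag{1}$$
Here $x_0$ is given, the $w_n$ are independent standard Gaussian vectors, and $v_n$ takes values in a standard Borel space $U$. The parameter $\alpha$ is an unknown point of a compact cube $A\subset\mathbb R^k$. The functions $f,g$ are Borel, and $g,g^{-1}$ are bounded. The aim is to minimize
$$J=\limsup_{n\to\infty}n^{-1}\sum_{i=0}^{n-1}c(x_i). \tag{2}$$
A *control function* is a Borel map $u:\mathbb R^d\to U$, applied as $v_n=u(x_n)$.

Duncan, Pasik-Duncan and Stettner [2] used uniform large deviation bounds to show that adaptation can be stopped. After a test period, one control function is selected and kept forever, and it is almost optimal except on an event of exponentially small probability. For the model (1) they take $f$ bounded, so the process is stable under every control. We ask how far their conclusion extends when the controller must also provide stability.

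The standard test case is
$$x_{n+1}=h(x_n)\alpha+v_n+w_n,\qquad \alpha,v_n\in\mathbb R^d, \tag{3}$$
with a scalar function $h$ of order $|x|^b$, $b>1$. For the scalar power model with a Gaussian parameter, Guo [4] proved that almost sure stabilization is possible exactly when $b<4$. Later work treats several parameters [12], bounded noise [5], irregular growth [8], an unknown exponent [6] and an unknown input gain [7]. In these papers the controller may adapt at every step. For linear systems, switching that stops in finite time [3] and logarithmically many updates [1] are known. We know of no earlier result on whether adaptation can be stopped in (3).

One might expect that it cannot, because the control function $-ah$ makes (3) transient whenever $a\ne\alpha$ and $b>1$. It turns out that the barrier lies at the golden ratio $\varphi=(1+\sqrt5)/2$. We prove the following.

1. Suppose that $k=d$ and that the drift in (1) separates parameters at a rate of at least $|x|^b$, with $b>\varphi$. Then, for almost every $\alpha$, a strategy that changes its control function finitely often gives $|x_n|\to\infty$ almost surely (Theorem 2).
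2. In (3) with a bounded cost, an almost optimal control can be fixed at time $n$, with failure probability exponentially small in $n$, in each of three cases (Theorem 3):
   - $b<\varphi$ and $h$ has a plateau at every scale;
   - $b<\varphi_d$, where $\varphi_d$ is the positive root of $(1+1/d)b^2=b+1$, so that $\varphi_d\uparrow\varphi$;
   - $d=1$, $h(x)=|x|^b$ and $b\le5/4$.

   In the first case the quadratic cost can also be treated, with probability close to 1 (Theorem 4).
3. In (3) with $\varphi<b<4$ and quadratic cost, the least number of changes by time $n$ is $\log^*n+O(1)$ for almost every $\alpha$ (Corollary 1).

A fixed control function can succeed because the state can serve as memory, as in Witsenhausen's signalling example [11]. Suppose that the state has size $X$ and lies where the value of $h$ is known in advance. If the drift is left uncancelled, the next state has size $X^b$ and displays $\alpha$ with accuracy $X^{-b}$. The control function reads this value and cancels the next drift, leaving a state of size $X^{b^2-b}$. This is a gain precisely when $b<\varphi$. The converse says that no other use of the state does better.

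The case $b=\varphi$ is not settled here. For the pure power in a fixed dimension a range of exponents below $\varphi$ also remains open (see Section 6). The control functions constructed below are Borel, whereas those of [2] are continuous.

Section 2 contains escape estimates that are uniform in the control function, and Section 3 applies them to adaptive strategies. Fixed controls are constructed in Section 4, and a strategy with $\log^*n+O(1)$ changes in Section 5. Section 6 gives three models. The following notation is used:

- $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm; a cube of radius $r$ is a ball for $|\cdot|$;
- $[z]$ is a nearest integer point to $z$, and *dyadic* numbers are powers of 2;
- $\log^*z$ is the number of times the logarithm must be applied to $z$ to give a number at most 1;
- $C$ is a constant that may change from line to line, and $\asymp$ denotes equality up to such factors.

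## 2. Uniform escape estimates for Markov controls

This section concerns (1) under one control function $u$. We assume:

**(B1)** There are $b>0$ and $\kappa\in(0,1/3]$ such that for $|x|\ge1/\kappa$, $\alpha,\beta\in A$ and $v\in U$,
$$|f(x,\alpha,v)-f(x,\beta,v)|\ge\kappa|x|^b|\alpha-\beta|.$$

Put $m(x,\alpha)=f(x,\alpha,u(x))$. The transition density from $x$ to $y$ lies between $C^{-1}e^{-C|y-m(x,\alpha)|^2}$ and $\psi(y-m(x,\alpha))$, where $\psi(z)=Ce^{-|z|^2/C}$. No constant in this section, and no threshold implicit in the word "large", depends on $u$, $\alpha$ or $x_0$.

Fix $s>0$ such that $t:=b-d/s>1/\varphi$. Since (B1) persists when $b$ is decreased, we may suppose that $t<1$. The inequality $t>1/\varphi$ means that $t^2+t>1$, so we can fix $\theta$ with
$$(1-t)/t<\theta<t. \tag{4}$$
Let $S_X=\{x:X/2\le|x|\le3X\}$ and
$$V_X(\alpha)=\int_{S_X}\int_{|y|\le5X}1_{\{|m(x,\alpha)|\le4X\}}\,\psi(y-m(x,\alpha))\,1_{\{|y|\le X^\theta\text{ or }|m(y,\alpha)|\le4X\}}\,dy\,dx .$$
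This quantity measures the states of size $X$ that fail to grow within two steps.

**Lemma 1.** *Assume* (B1). *There is $\eta>0$ such that, for all large $X$ and every Borel measure $\mu$ on $A$ with $\mu(S)\le(\operatorname{diam}S)^s$ for Borel sets $S$,*
$$\mu\{\alpha:V_X(\alpha)>X^{-\eta}\}\le X^{-\eta}. \tag{5}$$

*Proof.* By (B1), for $|x|\ge1/\kappa$, $z\in\mathbb R^d$ and $r>0$,
$$\operatorname{diam}\{\alpha:|m(x,\alpha)-z|\le r\}\le Cr|x|^{-b}. \tag{6}$$
Integrating over the level sets of $\psi$ gives
$$\int\psi(y-m(x,\alpha))\,\mu(d\alpha)\le CX^{-bs},\qquad x\in S_X,\ y\in\mathbb R^d. \tag{7}$$
Let $V^0$ be the part of $V_X$ with $|y|\le X^\theta$. Let $V^Y$ be the part with $Y<|y|\le2Y$, where $Y=2^iX^\theta\le5X$, $i\ge0$.

In $V^0$ substitute $y=m(x,\alpha)+z$ and integrate first in $\alpha$. By (6),
$$\int V^0\,d\mu\le CX^d(X^{\theta-b})^s=CX^{s(\theta-t)}. \tag{8}$$

To estimate $V^Y$, put $I_z=\{\alpha:|m(z,\alpha)|\le4X\}$ and partition $\mathbb R^k$ into cubes $Q$ of side $r=XY^{-b}$. Let $a_Q$ be the volume of $\{x\in S_X:\mu(I_x\cap Q)>0\}$, and $a'_Q$ the volume of $\{y:Y<|y|\le2Y,\ \mu(I_y\cap Q)>0\}$. By (6), all the sets $I_x,I_y$ involved have diameter at most $Cr$, so each meets a bounded number of cubes. Hence
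$$\sum_Qa_Q\le CX^d,\qquad \sum_Qa'_Q\le CY^d .$$
By (7), $\int_QV^Y\,d\mu\le CX^{-bs}a_Qa'_Q$. Two applications of the Cauchy–Schwarz inequality give
$$\int\sqrt{V^Y}\,d\mu\le C(r^sX^{-bs})^{1/2}\sum_Q(a_Qa'_Q)^{1/2}\le C(r^sX^{d-bs}Y^d)^{1/2}=C(X^{1-t}Y^{-t})^{s/2}.$$
Since $\min(V_X,1)\le V^0+\sum_Y\sqrt{V^Y}$, it follows that
$$\int\min(V_X,1)\,d\mu\le CX^{s(\theta-t)}+CX^{s(1-t-\theta t)/2}.$$
Both exponents are negative by (4). The right side is therefore at most $X^{-2\eta}$ for some $\eta>0$ and all large $X$. Markov's inequality gives (5). ∎

**Lemma 2.** *Let $R$ be a large dyadic number, and suppose that $V_X(\alpha)\le X^{-\eta}$ for all dyadic $X\ge R$. Then, from every initial state, $|x_n|\to\infty$ at least exponentially fast almost surely, and*
$$P\{|x_T|<2^{\theta T/2}\}\le CR^{-\eta}\qquad\text{for }T\ge\exp(R^3). \tag{9}$$

*Proof.* Write $m_n=m(x_n,\alpha)$. Suppose first that $X\le|m_n|<2X$ for a dyadic $X\ge R$. If the next two noise terms are at most $X/2$, then $x_{n+1}\in S_X$, and $|m_{n+1}|\le4X$ implies $|x_{n+2}|\le5X$. The conditional density of $x_{n+1}$ is bounded by $\psi(0)$. So, with conditional probability at least $1-CX^{-\eta}$, we have $|x_{n+1}|\ge X/2\ge X^\theta$ and either
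$$|m_{n+1}|>4X,\qquad\text{or}\qquad |x_{n+2}|>X^\theta\ \text{ and }\ |m_{n+2}|>4X .$$
Repeat this argument from the new value of $m$. Each stage lasts at most two steps and multiplies $X$ by at least 4. Summing the failure probabilities shows that, on $\{|m_n|\ge R\}$,
$$P\{|x_{n+j}|\ge2^{\theta j}\text{ for all }j\ge1\mid x_0,\dots,x_n\}\ge1-CR^{-\eta}. \tag{10}$$

Suppose next that $|m_n|<R$. The conditional density of $x_{n+1}$ is at least $e^{-CR^2}$ on $S_R$, and
$$\int_{S_R}P_x\{|m_0|\le4R,\ |m_1|\le4R\}\,dx\le V_R(\alpha)+Ce^{-R^2/C}\operatorname{vol}S_R\le\tfrac12\operatorname{vol}S_R .$$
Thus $\max(|m_{n+1}|,|m_{n+2}|)\ge R$ with conditional probability at least $e^{-CR^2}$. The time $\sigma=\inf\{n:|m_n|\ge R\}$ is therefore finite, and for $T\ge\exp(R^3)$,
$$P\{\sigma>T/2\}\le(1-e^{-CR^2})^{\lfloor T/4\rfloor}\le R^{-\eta}.$$
Applying (10) at time $\sigma$ gives (9). It also shows that the event $\{\liminf n^{-1}\log|x_n|>0\}$ has probability at least $1/2$ from every state. By Lévy's zero–one law its probability is 1. ∎

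**Theorem 1.** *Assume* (B1) *with $b>1/\varphi$, and let $u$ be a control function. For all $\alpha$ outside a set of Hausdorff dimension at most $d/(b-1/\varphi)$, the process controlled by $u$ tends to infinity almost surely from every initial state.*

*Proof.* Let $s>d/(b-1/\varphi)$. Let $Z_s(u)$ be the Borel set of those $\alpha$ for which $V_X(\alpha)>X^{-\eta}$ for infinitely many dyadic $X$. Outside $Z_s(u)$, Lemma 2 applies. By (5) and the Borel–Cantelli lemma, $Z_s(u)$ is null for every measure admitted in Lemma 1. By Frostman's lemma [9, Theorem 8.8], a Borel set of positive $s$-dimensional Hausdorff measure carries a nonzero measure of this kind. Hence $\dim Z_s(u)\le s$. Intersect these sets along a sequence $s\downarrow d/(b-1/\varphi)$. ∎

## 3. Lower bounds for adaptive control

Let $\mathcal F_n=\sigma(\zeta,x_0,\dots,x_n)$, where $\zeta$ is an auxiliary random variable that is independent of the noise and whose law does not depend on $\alpha$. A *strategy* consists of stopping times $0=\tau_0<\tau_1<\cdots$, which may be infinite from some index on, and random control functions $u_j$ that are $\mathcal F_{\tau_j}\otimes\mathcal B(\mathbb R^d)$-measurable. The control is
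$$v_n=u_j(x_n)\qquad\text{for }\tau_j\le n<\tau_{j+1}.$$
Every adapted control sequence has this form with $\tau_j=j$. The number of changes by time $n$ is $N_n=\max\{j:\tau_j\le n\}$. The control is *fixed after a finite time* on the event $\{\sup_nN_n<\infty\}$; the time of the last change need not be a stopping time. Probability under the parameter $\alpha$ is denoted by $P^\alpha$.

The quantitative bound needs one more condition.

**(B2)** There is $\Lambda$ such that $|f(x,\alpha,v)-f(x,\beta,v)|\le\Lambda(1+|x|)^\Lambda|\alpha-\beta|$ for all $x,\alpha,\beta,v$.

**Theorem 2.** *Assume* (B1) *with $b>d/k+1/\varphi$, which for $k=d$ means $b>\varphi$. For every strategy and Lebesgue almost every $\alpha\in A$, the following statements hold $P^\alpha$-almost surely.*

(i) *If the control is fixed after a finite time, then $|x_n|\to\infty$ at least exponentially fast.*

(ii) *Under* (B2), *if $|x_n|$ grows at most polynomially, then $\inf_n(N_n-\log^*n)>-\infty$.*

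An exceptional set of parameters is unavoidable, since a strategy may guess $\alpha$.

*Proof.* We use Section 2 with $s=k$ and Lebesgue measure. Let $u^n=u_{N_n}$ be the control function in force at time $n$. By the *continuation from $n$* we mean the process that starts at $x_n$, uses $u^n$ forever and is driven by $w_n,w_{n+1},\dots$ Given $\mathcal F_n$, it is a Markov process of the kind studied in Section 2. It agrees with the actual process up to the next change.

(i) The set $Z_k(u^n)$ is Lebesgue null, and $\{(\omega,\alpha):\alpha\in Z_k(u^n)\}$ is $\mathcal F_n\otimes\mathcal B(A)$-measurable. Fix $\beta\in A$. By Fubini's theorem, $P^\beta\{\alpha\in Z_k(u^n)\}=0$ for almost every $\alpha$. The transition densities are positive, so $P^\alpha$ and $P^\beta$ are equivalent on $\mathcal F_n$. Hence, for almost every $\alpha$, Lemma 2 applies $P^\alpha$-almost surely to the continuation from every $n$. This proves (i).

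(ii) Fix an integer $M\ge1$, and choose $L\ge1$ with $L\eta\ge k(M\Lambda+3)+2$. Let $R_n$ be the least dyadic number not less than $n^L$, and let $T_n=\lceil\exp(R_n^3)\rceil$. Let $B_n$ be the random set of those $\alpha$ for which $V_X(\alpha)>X^{-\eta}$ for some dyadic $X\ge R_n$, where $V_X$ is formed with $u^n$. By (5), $\operatorname{vol}B_n\le Cn^{-L\eta}$. Put $G_n=\{\max_{i\le n}|x_i|\le n^M\}$.

Couple the processes with parameters $\alpha$ and $\beta$, using the same $\zeta$. While they agree and stay in $\{|x|\le n^M\}$, their transition laws differ by at most $Cn^{M\Lambda}|\alpha-\beta|$ in total variation, by (B2). Therefore
$$P^\alpha(\{\alpha\in B_n\}\cap G_n)\le P^\beta\{\alpha\in B_n\}+Cn^{M\Lambda+1}|\alpha-\beta| .$$
Let $\delta=n^{-M\Lambda-3}$. For large $n$, the set of $\beta\in A$ with $|\beta-\alpha|\le\delta$ has volume at least $\delta^k$. Averaging over this set and integrating in $\alpha$ gives
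$$\int_AP^\alpha(\{\alpha\in B_n\}\cap G_n)\,d\alpha\le\delta^{-k}\int_AE^\beta[\operatorname{vol}B_n]\,d\beta+Cn^{-2}\le Cn^{-2}. \tag{11}$$

Let $E_n=\{N_{n+T_n}=N_n,\ |x_{n+T_n}|<2^{\theta T_n/2}\}$. Applying (9) to the continuation from $n$ gives
$$P^\alpha(E_n\cap\{\alpha\notin B_n\})\le Cn^{-2}.$$
Together with (11), this shows that $\sum_nP^\alpha(E_n\cap G_n)<\infty$ for almost every $\alpha$. For such $\alpha$, almost surely only finitely many of the events $E_n\cap G_n$ occur.

Consider a path with $|x_n|\le n^M$ for all large $n$. For large $n$ it belongs to $G_n$ and satisfies $|x_{n+T_n}|<2^{\theta T_n/2}$. Hence $N_{n+T_n}>N_n$ for all large $n$. All the $\tau_j$ are thus finite, and $\tau_{j+1}\le\exp(\tau_j^{4L})$ for large $j$. The numbers $y_j=\tau_j^{8L}$ eventually satisfy
$$y_{j+1}\le\exp(8L\sqrt{y_j})\le e^{y_j}.$$
So $\log^*\tau_{j+1}\le j+O(1)$, which gives $N_n\ge\log^*n-O(1)$. It remains to let $M$ range over the positive integers. ∎

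## 4. Adaptive control fixed after a finite time

From now on the model is (3), with $\alpha\in\mathbb R^d$. Condition (A1) is assumed throughout, and (A2) only where stated.

**(A1)** The function $h$ is Borel and bounded on bounded sets. For some $b>1$ and $\kappa\in(0,1/3]$, $\ \kappa|x|^b\le|h(x)|\le|x|^b/\kappa$ whenever $|x|\ge1/\kappa$.

**(A2)** For every large $X$, the function $h$ is constant on a cube $Q(X)\subset\{X\le|x|\le X/\kappa\}$ of radius $\kappa X$.

Condition (A1) implies (B1) and (B2), with $k=d$, on every cube of parameters.

Write $x_{i+1}=m_i+w_i$, where $m_i$ is $\mathcal F_i$-measurable. For a bounded Borel cost, the martingale law of large numbers gives
$$J\ge c_*:=\inf_{a\in\mathbb R^d}Ec(a+w_0)$$
almost surely, under every strategy. For $c(x)=\|x\|^2$ we have $J\ge d$, because $\sum_{i<n}\langle m_i,w_i\rangle=o(\sum_{i<n}\|m_i\|^2)+O(1)$ almost surely.

Let $\hat\alpha_n$ be the average of $(x_{i+1}-v_i)/h(x_i)$ over those $i<n$ with $|h(x_i)|\ge1$. If there is no such $i$, put $\hat\alpha_n=0$.

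**Lemma 3.** *Uniformly in the strategy, $\alpha$, $x_0$ and $\delta\in(0,1]$,*
$$P^\alpha\{|\hat\alpha_n-\alpha|>\delta\}\le Ce^{-n\delta^2/C}.$$

*Proof.* Since $|h|\ge1$ outside a bounded set, $P^\alpha\{|h(x_{i+1})|\ge1\mid\mathcal F_i\}\ge p$ for some $p>0$. By Azuma's inequality, the average has at least $pn/2$ terms, except with probability $Ce^{-n/C}$. The sum of their errors is $\sum_{i<n}1_{\{|h(x_i)|\ge1\}}w_i/h(x_i)$. Each coordinate of this sum is a martingale with conditionally Gaussian increments of variance at most 1. Its norm therefore exceeds $\delta pn/2$ with probability at most $2de^{-\delta^2p^2n/8}$. ∎

We treat three cases:

**(C1)** (A2) holds and $b<\varphi$;

**(C2)** $(1+1/d)b^2<b+1$;

**(C3)** $d=1$, $h(x)=|x|^b$ and $b\le5/4$.

**Lemma 4.** *In each of the cases* (C1)–(C3) *there are:*

- *numbers $q\in(1,4/3)$ and $\rho\in(0,1)$, and a positive integer $n_0\le4$;*
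- *cubes $K_j\subset\{X_j\le|x|\le X_j/\kappa\}$, $j\ge j_0$, where $X_j=\exp(q^j)$;*
- *control functions $u_0,u_*$ bounded by $C(1+|x|)^4$;*

*such that the following hold for all $|\alpha|\le1$.*

(a) *If $|x_0|$ is large, $|w_0|\le|x_0|$ and $v_0=u_0(x_0)$, then $x_1\in K_j$ for some $j$.*

(b) *If $j$ is large, $x_0\in K_j$ and $|w_n|\le X_j^\rho$ for $n<n_0$, then under $u_*$ we have $x_{n_0}\in K_{j-1}$.*

*Proof.* Let $z_j$ denote the centre of $K_j$. In all cases put $u_0(x)=z_j$, where $j\ge j_0$ is the least index with $X_j\ge|x|^3$. Then $|u_0(x)|\le C(1+|x|)^{3q}$. The radius of $K_j$ will be $\kappa X_j$ in Step I, where $b<2$. It will be at least $X_j^{1/2}$ in Step II, where $b<3/2$. This gives (a). Wherever $u_*$ is not defined below, it equals $u_0$.

*Step I: cases* (C1) *and* (C2). In case (C1) put $\lambda=0$. In case (C2) put $\lambda=1$, and let $Q(X)$ be the cube of radius $\kappa X$ centred at $(2X,0,\dots,0)$. In both cases $(1+\lambda/d)b^2-b<1$. We can therefore choose $\rho\in(0,b-1)$ and $q$ so that $b':=(1+\lambda/d)b+\rho$ satisfies
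$$bb'-b+\rho<1/q \tag{12}$$
and is not an integer power of $q$. Note that $b'<2$.

Let $K_j=Q(X_j)$. On $K_j$ the function $[h]$ takes at most $CX_j^{\lambda b}$ values $G$, and each satisfies $|G|\asymp X_j^b$. Since $(b'-b)d>\lambda b$, for large $j$ the cube $Q(X_j^{b'})$ contains disjoint cubes $D_j(G)$ of radius $2|G|$, one for each such $G$. Denote their centres by $o_j(G)$. The ratios of distinct numbers among $q^j$ and $b'q^j$ stay away from 1. Hence the cubes $K_j$ and $Q(X_j^{b'})$, $j\ge j_0$, are pairwise disjoint if $j_0$ is large. For $j>j_0$ define
$$u_*(x)=\begin{cases}o_j([h(x)]),&x\in K_j,\\ z_{j-1}-h(x)[x-o_j(G)]/G,&x\in D_j(G).\end{cases} \tag{13}$$
On these cubes $|u_*(x)|\le C|x|^2$.

Let $x_0\in K_j$, $G=[h(x_0)]$ and $|w_0|,|w_1|\le X_j^\rho$. Then $|x_1-o_j(G)-G\alpha|\le\frac12+X_j^\rho$, so $x_1\in D_j(G)$. By (12),
$$|x_2-z_{j-1}|\le|h(x_1)|\frac{1+X_j^\rho}{|G|}+X_j^\rho\le CX_j^{bb'-b+\rho}\le\kappa X_{j-1}.$$
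This is (b) with $n_0=2$.

*Step II: case* (C3). Since $4b^4-3b^3<4$ for $1<b\le5/4$, we can choose $\gamma$ with
$$(b^4-1)/3<\gamma<b^3/4<1/2 .$$
Choose $q$ so that $b^4-4\gamma<(1-\gamma)/q$ and none of $b,b^2,b^3$ is an integer power of $q$. Choose $\rho\in(0,1)$ less than $b^i-2^{i-1}\gamma$ for $i=1,2,3$.

Write $X=X_j$, and let $K_j$ have centre $2X$ and radius $X^{1-\gamma}$. On $[-2,2]$ define
$$\Phi_0=2X,\qquad\Phi_{i+1}(a)=X^{b^{i+1}}+\int_{-2}^a\Phi_i(r)^b\,dr .$$
For $i=1,2,3$ we have $\Phi_i\asymp\Phi_i'\asymp X^{b^i}$ and $|\Phi_i''|\le CX^{b^i}$. As in Step I, the ranges of these functions and the cubes $K_j$, over all $j\ge j_0$, are pairwise disjoint. For $j>j_0$ put
$$u_*(x)=\begin{cases}\Phi_1(0),&x\in K_j,\\ \Phi_{i+1}(a)-ax^b,&x=\Phi_i(a),\ i=1,2,\\ z_{j-1}-ax^b,&x=\Phi_3(a).\end{cases}$$
On these sets $|u_*(x)|\le C|x|^b$.

Let $x_0\in K_j$, and let the first four noise terms be at most $X^\rho$. We claim that $x_i=\Phi_i(a_i)$ with $|a_i-\alpha|\le CX^{-2^{i-1}\gamma}$ for $i=1,2,3$. For $i=1$ this follows from $x_1=\Phi_1(\alpha)+O(X^{b-\gamma})$. If it holds for some $i\le2$, then Taylor's formula gives
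$$x_{i+1}=\Phi_{i+1}(a_i)+\Phi_{i+1}'(a_i)(\alpha-a_i)+w_i=\Phi_{i+1}(\alpha)+O(X^{b^{i+1}-2^i\gamma}),$$
so it holds for $i+1$. Finally,
$$|x_4-z_{j-1}|\le CX^{b^4-4\gamma}\le X_{j-1}^{1-\gamma}.$$
This is (b) with $n_0=4$. ∎

Suppose that $|\alpha|\le1$ and that each $v_n$ equals $u_0(x_n)$ or $u_*(x_n)$. Then
$$\max_{n\le M}|x_n|\le C_M\Big(1+|x_0|+\max_{n<M}|w_n|\Big)^{4^M}. \tag{14}$$
Let $\sigma_R=\inf\{n\ge0:|x_n|<R\}$. The next lemma converts a bound on excursions into a bound on the cost.

**Lemma 5.** *Let $x_{n+1}=m(x_n)+w_n$, where $m$ is Borel and bounded on $\{|x|<R\}$, and let $c\ge0$ be Borel and locally bounded. Suppose that $E_x\sum_{n=0}^{\sigma_R}(1+c(x_n))\le\Psi(x)$ for $|x|\ge R$, where $\Psi$ has at most polynomial growth. Then the process is positive Harris recurrent, with invariant law $\pi$, and almost surely from every initial state*
$$J=\pi(c)\le\sup_{|x|<R}E_x\big[c(x_1)1_{\{|x_1|<R\}}+\Psi(x_1)1_{\{|x_1|\ge R\}}\big]. \tag{15}$$

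*Proof.* The transition density is positive, and it is bounded below on $B\times B$, where $B=\{|x|<R\}$. Thus the process is irreducible and $B$ is a small set. This set is reached from everywhere, and the mean of the return time $\tau$ is bounded on $B$. By [10, Chapters 9, 10 and 17], the process is positive Harris recurrent, $\pi(c)=\int_B\pi(dx)\,E_x\sum_{n=1}^{\tau}c(x_n)$, and the law of large numbers holds from every state. Conditioning on $x_1$ gives (15). ∎

One difficulty remains. The process may enter one of the sets $D_j(G)$ by accident, or one of the corresponding intervals in Step II, and $u_*$ then reads a false value of $\alpha$. The next state may give a false reading again. For a bounded cost, occasional restarts are enough to end such runs.

**Theorem 3.** *Assume* (A1) *and one of* (C1)–(C3). *Let $c$ be bounded and Borel, and let $\varepsilon>0$. There are a control function $u_\varepsilon$ and $\delta>0$ such that, whenever $|a-\alpha|\le\delta$, the control function $u_\varepsilon-ah$ makes the process positive Harris recurrent with $J\le c_*+\varepsilon$ almost surely.*

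*Consequently, for some $p>0$, the strategy that uses zero control before time $n$ and $u_\varepsilon-\hat\alpha_nh$ from then on satisfies*
$$\inf_{\alpha\in\mathbb R^d}P^\alpha\{J\le c_*+\varepsilon\}\ge1-Ce^{-pn}.$$

*Proof. Step I.* Let $F$ be the set of points whose first coordinate has fractional part less than $r\in(0,1)$. The density of a unit variance normal law modulo 1 lies between $1/2$ and 2. Hence
$$r/2\le P\{x_{n+1}\in F\mid\mathcal F_n\}\le2r .$$
Let $\tilde u=u_0$ on $F$ and $\tilde u=u_*$ elsewhere. Put $\ell(x)=\log_q\log(|x|+3)>0$, so that $\ell=j+o(1)$ on $K_j$. We show that, for suitable $r$ and $M$, under $\tilde u$,
$$E_x\ell(x_M)\le\ell(x)-1\qquad\text{for all large }|x|\text{ and all }|\alpha|\le1. \tag{16}$$

Let $\sigma$ be the first $n\ge1$ with $x_n\in F$, and let $n_F$ be the number of such $n\le M$. Then $E\sigma\le2/r$ and $En_F\le2rM$. Put $C_0=\log_q5$. We claim that, for large $|x|$, on the event $\{\max_{n<M}|w_n|\le\log|x|\}$,
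$$\ell(x_M)-\ell(x)\le-M/8+(C_0+1)(\sigma+4n_F+4). \tag{17}$$

If $|x_n|\le(\log|x|)^{2/\rho}$ for some $n\le M$, then by (14) $|x_M|$ is at most a power of $\log|x|$, and (17) is clear. Otherwise Lemma 4 applies at every step, and each step increases $\ell$ by at most $C_0$. This gives (17) if $\sigma\ge M$.

If $\sigma<M$, then $x_{\sigma+1}$ lies in some $K_j$. Starting from such a cube, the process does one of two things. It completes a cycle of $n_0$ steps under $u_*$, which lowers $\ell$ by at least $1/2$; or it visits $F$ and is back in one of the cubes within $n_0$ steps. So all but at most $\sigma+4n_F+4$ of the $M$ steps belong to completed cycles, and (17) follows.

By (14), the complementary noise event contributes $o(1)$ to $E_x\ell(x_M)$ as $|x|\to\infty$. Therefore
$$E_x\ell(x_M)-\ell(x)\le-M/8+(C_0+1)(2/r+8rM+4)+o(1).$$
Taking $r=1/(128(C_0+1))$ and then $M$ large proves (16).

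*Step II.* For large $R$, (16) implies that the function $\ell\,1_{\{|x|\ge R\}}$ decreases in expectation by at least 1 over $\min(M,\sigma_R)$ steps. Iterating gives $E_x\sigma_R\le M\ell(x)$ for $|x|\ge R$. This bound does not involve the control used on $\{|x|<R\}$.

We may suppose that $0\le c\le1$. Choose $a_0$ with $Ec(a_0+w_0)\le c_*+\varepsilon/3$. Let $u_\varepsilon=a_0$ on $\{|x|<R\}$ and $u_\varepsilon=\tilde u$ elsewhere. Subtracting $ah$ from the control replaces $\alpha$ by $\alpha-a$. So Lemma 5 applies with $\Psi=2(M\ell+1)$, and $m(x)=a_0+h(x)(\alpha-a)$ on $\{|x|<R\}$.

Choose $R$ so that the second term in (15) is at most $\varepsilon/3$ whenever $|m(x)-a_0|\le1$. Then choose $\delta\le1$ so small that, on $\{|x|<R\}$, we have $|m(x)-a_0|\le1$ and the first term is at most $c_*+2\varepsilon/3$. This proves the first assertion. The second follows from Lemma 3. ∎

For a compact set of parameters, letting $a$ range over a $\delta$-net gives a finite class of $\varepsilon$-optimal control functions, as in [2].

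The restarts give no bound on moments. For the quadratic cost we show instead that, in case (C1), long runs of readings are impossible for most $\alpha$. In that case there is one cube $D_j=D_j(G)$ for each $j$, and $h$ is constant on it. Put $D=\bigcup_{j>j_0}D_j$ and $L=\lceil8/\rho\rceil+2$. A *run of order $X$ for $\alpha$* is a sequence $x_1,\dots,x_L\in D$ such that $X\le|x_1|<2X$, all $|x_i|\ge X^{1/2}$, and
$$|x_{i+1}-h(x_i)\alpha-u_*(x_i)|\le W:=X^{\rho/3}\qquad(1\le i<L).$$

**Lemma 6.** *In case* (C1), *for large $X$, the set of $\alpha\in[-1,1]^d$ that admit a run of order $X$ is contained in a Borel set $\mathcal R_X$ of volume at most $CX^{-2\rho/3}$.*

*Proof.* Along a run, $X^{1/2}\le|x_i|\le X^{5^L}$. So the number of possible sequences of cubes is bounded independently of $X$, and we fix one. Let $G_i$, $o_i$ and $H_i$ be the value of $G$, the centre and the value of $h$ for the $i$th cube.

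By (13), $|x_{i+1}|\le C|H_i|$. Also $|G_i|\asymp|x_i|^{b/b'}$ and $|H_i|\asymp|x_i|^b$, where $b'=b+\rho<2$ and $\rho<b-1$. Hence, for large $X$,
$$|G_{i+1}/H_i|\le X^{-\rho/4},\qquad|G_i/H_i|\le CX^{-\rho/2}\le\frac1{2W},\qquad|G_1/H_1|\le CX^{-\rho}. \tag{18}$$

Let $(x_i)$ and $(x_i')$ be runs through these cubes for $\alpha$ and $\alpha'$, with $[x_1-o_1]=[x_1'-o_1]$. Put $\Delta=|\alpha-\alpha'|$ and $e_i=|x_i-x_i'|$. The first step gives
$$e_2\ge|H_1|\Delta-2W. \tag{19}$$
For $2\le i<L$, (13) and (18) give
$$e_i\le1+|G_i|\Delta+|G_i/H_i|(e_{i+1}+2W)\le2+|G_i|\Delta+|G_i/H_i|\,e_{i+1}.$$
Moreover, $e_L\le4|G_L|$.

Let $\Pi_i=\prod_{l=2}^{i-1}|G_l/H_l|$. By (18),
$$\Pi_i\le2^{2-i},\qquad\Pi_i|G_i|\le|G_2|X^{-(i-2)\rho/4},\qquad|G_2|\le X^{-\rho/4}|H_1|\le X^2 .$$
Iterating the inequality for $e_i$, and using the choice of $L$, we obtain
$$e_2\le\sum_{i=2}^{L-1}\Pi_i(2+|G_i|\Delta)+4\Pi_L|G_L|\le8+\tfrac12|H_1|\Delta .$$
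Comparison with (19) gives $\Delta\le CW/|H_1|$.

There are at most $C|G_1|^d$ possible values of $[x_1-o_1]$. The parameters in question are therefore covered by finitely many cubes of total volume at most $C(W|G_1/H_1|)^d\le CX^{-2\rho/3}$. ∎

**Theorem 4.** *Assume* (A1) *and* (A2) *with $1<b<\varphi$.*

(i) *For almost every $\alpha\in[-1,1]^d$, the single control function $u_*$ makes the process positive Harris recurrent, and the invariant law has moments of all orders.*

(ii) *Let $c(x)=\|x\|^2$ and $\varepsilon>0$. There is a randomized strategy with one change, made at a deterministic time, such that $P^\alpha\{J\le d+\varepsilon\}\ge1-\varepsilon$ for every $\alpha\in\mathbb R^d$.*

*Proof. Step I.* We claim that there is an integer $M$ with the following property. If $X$ is large, $\alpha\in[-1,1]^d\setminus\mathcal R_X$, $X\le|x_0|<2X$ and $|w_n|\le X^{\rho/3}$ for $n<M$, then under $u_*$ we have $|x_n|<X^{1/2}$ for some $n\le M$.

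Suppose that the states remain at least $X^{1/2}$. Since there is no run, one of $x_0,\dots,x_{L-1}$ lies outside $D$. By Lemma 4(a), this state or the next lies in a cube $K_j$, and $X_j\le X^{5^{L+1}}$. While $X_j\ge\kappa X^{1/2}$ the noise is at most $X_j^\rho$, so by Lemma 4(b) $\log X_j$ is divided by $q$ every two steps. This can continue only for a bounded number of steps, which proves the claim.

*Step II.* Fix $p\ge2$ and put $p'=4^Mp$. Let $R$ be large and dyadic, and suppose that $|\alpha|\le1$ and $\alpha\notin\mathcal R_X$ for all dyadic $X\ge R$. For an initial state with $|x|\ge R$, let $\nu$ be the minimum of $M$ and the first $n$ with $|x_n|<\max(R,|x|^{1/2})$. By (14), Step I and the Gaussian tail bound,
$$E_x\sum_{n=0}^{\nu}(1+|x_n|^p)\le C|x|^{p'},\qquad E_x\big[|x_\nu|^{p'}1_{\{|x_\nu|\ge R\}}\big]\le|x|^{p'/2}+1\le\tfrac12|x|^{p'}.$$
The strong Markov property then gives
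$$E_x\sum_{n=0}^{\sigma_R}(1+|x_n|^p)\le C|x|^{p'},\qquad|x|\ge R, \tag{20}$$
with $C$ independent of $R$ and $\alpha$. By Lemma 6 and the Borel–Cantelli lemma, almost every $\alpha$ admits such an $R$. Lemma 5 now proves (i).

*Step III.* Let $\zeta$ be uniform on $[-1/2,1/2]^d$. Use zero control before time $n$, and from then on use
$$u(x)=-h(x)\hat\alpha_n+1_{\{|x|\ge R\}}\big(h(x)\zeta+u_*(x)\big).$$
On $\{|x|\ge R\}$ this is the process controlled by $u_*$ with parameter $\beta=\alpha-\hat\alpha_n+\zeta$. Given $\hat\alpha_n$, the density of $\beta$ is at most 1.

Let $\delta\le1/2$. By Lemmas 3 and 6, outside an event of probability at most $Ce^{-n\delta^2/C}+CR^{-2\rho/3}$, we have $|\alpha-\hat\alpha_n|\le\delta$, and (20) holds for $\beta$ with $p=2$. Lemma 5 then applies with $\Psi(x)=C|x|^{p'}$, and $|m(x)|\le\delta|h(x)|$ on $\{|x|<R\}$. Choose $R$ large, then $\delta$ small, and then $n$ large. The right side of (15) is at most $d+\varepsilon$, and the exceptional probability is at most $\varepsilon$. ∎

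## 5. Adaptive control with rare estimation

We now show that the bound in Theorem 2(ii) is attained. The strategy uses only control functions $-ah$, starting with $a=0$. Call a time $n\ge1$ *critical* if $|h(x_n)|>n^{1/4}$.

- At a critical time $n$, change $a$ to $(x_n-v_{n-1})/h(x_{n-1})$, or to 0 if $h(x_{n-1})=0$.
- At a noncritical time $n\ge1$, change $a$ to $\hat\alpha_n$ if $n-1$ was critical, or if $|h(x_n)|>\tau^{1/4}$, where $\tau$ is the time of the previous change (initially 0). Otherwise make no change.

The condition $b<4$ enters Step I below through the same quadratic inequality as in [4, 5].

**Theorem 5.** *Assume* (A1) *with $1<b<4$, and let $c(x)=\|x\|^2$. For every $\alpha\in\mathbb R^d$, this strategy gives, $P^\alpha$-almost surely,*
$$J=d\qquad\text{and}\qquad\sup_n(N_n-\log^*n)<\infty .$$

*Proof.* By Lemma 3 and the Borel–Cantelli lemma, almost surely $|\hat\alpha_n-\alpha|\le n^{-1/3}$ and $|w_n|\le2\sqrt{\log n}$ for all large $n$. For each $R$, the conditional probability that $|x_{n+1}|>R$ is bounded away from zero. So $h(x_n)$ is almost surely unbounded, and there are infinitely many changes. Fix a path with these properties.

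*Step I.* Suppose that all large times are critical. Then $l_n:=\log|x_n|\ge C^{-1}\log n$ for large $n$, and
$$x_{n+1}=w_n-w_{n-1}h(x_n)/h(x_{n-1}).$$
Hence $l_{n+1}\le b(l_n-l_{n-1})^++O(\log\log n)$. Since $1-1/y\le y/4$ for $y>0$, the ratios $y_n=l_n/l_{n-1}$ satisfy
$$y_{n+1}\le b(1-1/y_n)^++o(1)\le(b/4)y_n+o(1).$$
Thus $y_n\to0$, which contradicts $l_n\to\infty$. So there are infinitely many noncritical times.

*Step II.* Let $n$ be a large noncritical time, and let $\tau\le n$ be the time of the latest change. Every critical time is followed by a change at the next step. Hence $a=\hat\alpha_\tau$ at time $n$, and $|h(x_n)|\le\tau^{1/4}$. It follows that
$$|x_{n+1}-w_n|\le\tau^{-1/12},\qquad|h(x_{n+1})|\le C(\log n)^{b/2}.$$
In particular, $n+1$ is noncritical. By induction all large times are noncritical, so $x_{n+1}-w_n\to0$ and $J=d$.

For large $j$, the change at $\tau_{j+1}$ requires $\tau_j^{1/4}<C(\log\tau_{j+1})^{b/2}$. Since $b<4$, this gives $\tau_{j+1}\ge\exp(\tau_j^{1/8})$ for large $j$. The numbers $s_j=\tau_j^{1/16}$ therefore eventually satisfy
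$$s_{j+1}\ge\exp(s_j^2/16)\ge e^{s_j}.$$
Hence $\log^*\tau_j\ge j-O(1)$, which is the bound on $N_n$. ∎

A finite quadratic cost implies $|x_n|=O(\sqrt n)$. Theorems 2 and 5 thus give the following result, in which the $O(1)$ terms are random.

**Corollary 1.** *Assume* (A1) *with $\varphi<b<4$, and let $c(x)=\|x\|^2$. For every strategy and almost every $\alpha$, we have $N_n\ge\log^*n-O(1)$ almost surely on $\{J<\infty\}$. One strategy attains the optimal cost $J=d$ with $N_n\le\log^*n+O(1)$ almost surely, for every $\alpha$.*

## 6. Examples

**Model I** (quantized power). In (3) let $h(x)=2^{bi}$ for $2^i\le|x|<2^{i+1}$, $i\ge0$, and $h(x)=0$ for $|x|<1$. Alternatively, keep these values for $2^i\le|x|\le\frac32\cdot2^i$ and interpolate linearly in $|x|$, which gives a continuous $h$. In both cases (A1) and (A2) hold, so the critical exponent is exactly $\varphi$ in every dimension. For $1<b<\varphi$, one change gives an almost optimal bounded or quadratic cost with probability close to 1. For $b>\varphi$, finitely many changes lead to divergence for almost every $\alpha$.

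**Model II** (power with an adjustable gain). Let
$$x_{n+1}=s_n|x_n|^b\alpha+v_n+w_n,$$
where the control is $(s_n,v_n)\in[1,4]\times\mathbb R^d$. Conditions (B1) and (B2) hold, so Theorem 2 applies for $b>\varphi$. For $1<b<\varphi$, take $s(x)=(2^{i+1}/|x|)^b$ when $2^i\le|x|<2^{i+1}$, $i\ge0$, and $s(x)=1$ when $|x|<1$. This reduces the model to (3) with (A1) and (A2), so Theorems 3 and 4 apply. The critical exponent is again exactly $\varphi$.

**Model III** (pure power). In (3) let $h(x)=|x|^b$, and let the cost be bounded. By Theorem 3, the control can be fixed when
$$1<b<\varphi_d=\frac{1+\sqrt{5+4/d}}{2+2/d},$$
and for $d=1$ when $1<b\le5/4$. By Theorem 2, fixing it leads to divergence for almost every $\alpha$ when $b>\varphi$. Since $\varphi_d\uparrow\varphi$, the golden ratio is the best bound for this model that is valid in all dimensions. The ranges $5/4<b\le\varphi$ for $d=1$ and $\varphi_d\le b\le\varphi$ for $d\ge2$ are not decided here.
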